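# One Exact Confidence Interval Nearly Matches the Best Monotone Interval at Every Symmetric Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

How short can a distribution-free confidence interval for the center of a symmetric law be, at the law that actually generated the data? We answer this for monotone intervals, whose endpoints are nondecreasing in the observations. We construct a sign-flip interval with exact coverage whose score function is learned from a small part of an i.i.d. sample. For every $\eta\in(0,1/2)$ and every small enough rational significance level, this interval with $(1+\eta)n$ observations is, with probability $1-2\eta$, no longer than any valid monotone interval with $n$ observations, even one designed for the true law. The threshold on the level depends only on $\eta$, not on $n$ or the law, and no moment, smoothness or shape condition is imposed. At log-concave laws the comparison holds against all valid confidence sets. At every rational level up to $1/20$, a constant factor in the sample size suffices to match the competitor's median length. We also obtain one point estimator that matches every monotone equivariant estimator up to such a factor.

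## 1 Introduction

A confidence interval is judged by its coverage and its length. When the observations are symmetric about the parameter, flipping signs settles the coverage. Tamás, Szentpéteri and Csáji (2024) showed that the length can be controlled at the same time. Their resampled median-of-means (RMM) interval is exact and uses no knowledge of moments. If a moment of order $1+a\le 2$ exists, its length is of order $(\log(1/\delta)/n)^{a/(1+a)}$ with probability $1-\delta$. Such a bound says little about a particular law. A uniform law allows length of order $1/n$, and a Cauchy law allows $1/\sqrt n$.

Adaptation to the unknown law is classical for a fixed smooth density and $n\to\infty$ (Hájek, 1962; Stone, 1975; Bickel, 1982). In the same regime, Feng et al. (2024) learn the best convex M-estimator. For finite samples, Gupta et al. (2023) bound the error by a smoothed Fisher information, and Kao et al. (2024) adapt to some compactly supported laws. Compton and Valiant (2025) attain Le Cam's two-point rate, up to logarithms, for mixtures of symmetric log-concave densities. They also prove that this is impossible over all symmetric unimodal laws. Wang and Gao (2026) reach the two-point rate up to constants under shape restrictions, and Compton and Schramm (2026) treat regression with log-concave errors.

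In view of this impossibility, one must restrict either the laws or the competitors. We allow all symmetric laws, and ask only that a competitor does not move down when an observation moves up. This is a standard axiom for location procedures (Bickel and Lehmann, 1975; Doksum, 1975). It covers the sign and Wilcoxon intervals and the sign-flip interval of every fixed convex loss.

We attach to each symmetric law a modulus $\omega$ and prove three results.

1. Every valid monotone interval of significance level $\alpha$ has, with high probability, half-length at least $\omega\big((1-o(1))\log(1/\alpha)/n\big)$. At log-concave laws this holds for every valid confidence set (Theorem 5.2).
2. One exact interval, which does not know the law, has with high probability half-length at most $\omega\big((1+o(1))\log(1/\alpha)/n\big)$ (Theorem 4.2).
3. Up to a constant factor in $n$, the same modulus gives the best error of monotone equivariant estimators, and one estimator attains it (Section 6).

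Here $o(1)$ tends to zero as $\alpha\to0$, uniformly over all symmetric laws and all $n$. We know of no earlier procedure with this guarantee for all symmetric laws, even up to a constant factor. Outside the log-concave class, non-monotone methods can do better than $\omega$, and we make no claim against them.

Several tools are borrowed. The test follows Hartigan (1969) and Maritz (1979), with the ranking scheme of Csáji et al. (2015). Its exponential bound goes back to Efron (1969); see also Ramdas et al. (2020). We decompose a score into levels as in Schervish (1989) and Müller and Sawitzki (1991). The lower bound uses the log-optimal duality of Larsson et al. (2025), in the spirit of the width bounds of Shekhar and Ramdas (2023). The main new step is to learn a nearly optimal score, for an arbitrary symmetric law, at a cost that does not grow with $n$.

## 2 Location Estimation under Symmetry

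We observe real random variables $Y_1,\dots,Y_n$ and use two assumptions.

**A1.** The observations are independent and identically distributed.

**A2.** Each observation is symmetric about the same point $\mu$.

Let $W\doteq Y_1-\mu$, and let $P_t$ be the law of $W+t$. We write $\check Q$ for the mirror image of a law $Q$ about zero, and $Q\preceq Q'$ for the stochastic order. Procedures may use external randomization. The letters $C$ and $c$ denote positive absolute constants.

**Definition 2.1.** A confidence set is *valid* at level $\alpha$ if it contains $\mu$ with probability at least $1-\alpha$ whenever A1 and A2 hold. An interval with endpoints $\underline\theta\le\overline\theta$ is *monotone* if both endpoints are nondecreasing in each observation. It is *order-valid* at level $\alpha$ if, for every $\theta$, every law $Q'$ symmetric about $\theta$, and i.i.d. data from $Q$,

$$Q\preceq Q'\ \Rightarrow\ \mathbb P(\underline\theta>\theta)\le\alpha,\qquad Q\succeq Q'\ \Rightarrow\ \mathbb P(\overline\theta<\theta)\le\alpha .$$

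By coupling, every valid monotone interval is order-valid. We prove optimality in this larger class, which also contains our interval.

A *score* is an odd nondecreasing function $\psi:\mathbb R\to[-\infty,\infty]$. Let

$$\varphi(a)\doteq a-\log\cosh a=\log(1+\tanh a).$$

This function is increasing, is at most $\log2$, and satisfies $|\varphi(a)|\le2|a|$. Our benchmark is

$$J(t)\doteq\sup_{\psi}\ \mathbb E\,\varphi\big(\psi(W+t)\big),\qquad \omega(\kappa)\doteq\inf\{t>0:J(t)\ge\kappa\},\tag{1}$$

where the supremum is over all scores and $\inf\emptyset=\infty$. The function $J$ is nondecreasing, with values in $[0,\log2]$.

**Proposition 2.2.** *Assume A2.*

*(i) If $\tau>0$ and $\mathbb P(|W|\le\tau)\ge1/2$, then $\omega(\kappa)\le\tau\sqrt{32\kappa}$ for $0<\kappa\le1/32$.*

*(ii) If $W$ has variance $\sigma^2$, then $\omega(\kappa)\le\sigma\sqrt{2\kappa/(1-2\kappa)}$ for $0<\kappa<1/2$.*

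*(iii) If $W$ has a log-concave density, then $J(t)=\mathrm{KL}\big(P_t\,\|\,(P_t+P_{-t})/2\big)$.*

*Proof.* We use $\varphi(a)\ge a-a^2/2$. For (i), let $\chi(z)$ be $z/(2\tau)$ clipped to $[-1,1]$, and let $t\le\tau$. By symmetry,

$$\mathbb E\chi(W+t)=\tfrac12\mathbb E\big[\chi(|W|+t)-\chi(|W|-t)\big]\ge t/(4\tau).$$

So the score $t\chi/(4\tau)$ gives $J(t)\ge t^2/(32\tau^2)$. For (ii), the score $tz/(\sigma^2+t^2)$ gives $J(t)\ge t^2/(2\sigma^2+2t^2)$.

For (iii), let $Q=(P_t+P_{-t})/2$. For every score, $1+\tanh\psi$ is a probability density with respect to $Q$. Gibbs' inequality gives $J(t)\le \mathrm{KL}(P_t\|Q)$, with equality if we can take $\tanh\psi=dP_t/dQ-1$. This function is odd. It is nondecreasing where $Q$ has positive density, because log-concave location families have monotone likelihood ratios. Hence it extends to a score. □

For the uniform law on $[-1,1]$, part (iii) gives $\omega(\kappa)=\kappa/\log2$ for $\kappa\le\log 2$. Part (ii) has the Gaussian constant $\sqrt2$. Part (i) gives the rate $\sqrt{\log(1/\alpha)/n}$ without moments. In particular, the RMM rate is not optimal under symmetry when $a<1$. The lower bound that matches that rate ranges over asymmetric laws as well.

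## 3 Exploiting Symmetry

We first test $H_0:\mu=\theta$ with a given bounded score, using observations $Y_1,\dots,Y_N$.

**Algorithm 1: Sign-flip test (for $\mu=\theta$)**

*Inputs:* a bounded score $\psi$ and a rational level $\alpha=2r/m\in(0,1)$, with integers $r,m$.

1. Draw independent Rademacher signs $s_{i,j}$ for $1\le i\le N$ and $1\le j<m$. Put $s_{i,0}=1$. Draw a uniform permutation $\pi$ of $\{0,\dots,m-1\}$.
2. Compute $S_j(\theta)\doteq\sum_{i}s_{i,j}\,\psi(Y_i-\theta)$ for $0\le j<m$.
3. Let $\mathcal R(\theta)\in\{1,\dots,m\}$ be the increasing rank of $S_0(\theta)$ among these sums, with ties broken by $\pi$.
4. Accept $H_0$ if and only if $r<\mathcal R(\theta)\le m-r$.

The same signs and permutation are used for all $\theta$.

**Theorem 3.1.** *The rank $\mathcal R(\theta)$ is nonincreasing in $\theta$ and nondecreasing in each observation. If the observations are independent and A2 holds, then $\mathcal R(\mu)$ is uniform on $\{1,\dots,m\}$. For any data and any $\theta$,*

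$$\mathbb P\big(\mathcal R(\theta)\le m-r\mid Y_1,\dots,Y_N\big)\le\frac2\alpha\exp\Big(-\sum_{i=1}^N\varphi\big(\psi(Y_i-\theta)\big)\Big).\tag{2}$$

*Proof.* The first claim follows from $S_0-S_j=2\sum_{i:s_{i,j}=-1}\psi(Y_i-\theta)$.

The variables $\psi(Y_i-\mu)$ are independent and symmetric. Multiplying them by fresh random signs preserves their law and makes the $m$ sign vectors i.i.d. So the sums $S_j(\mu)$ are exchangeable and the rank is uniform.

Finally, $\mathcal R(\theta)\le m-r$ requires $S_j\ge S_0$ for at least $r$ indices $j\ge1$. Given the data, each of these events has probability at most $e^{-S_0}\prod_i\cosh\psi(Y_i-\theta)$. Markov's inequality for their number gives (2). □

By (2), the best score excludes $\mu-t$ once $NJ(t)$ somewhat exceeds $\log(2/\alpha)$. It remains to find such a score without knowing the law.

## 4 Confidence Intervals

A natural idea is to maximize the exponent in (2) over all scores. But the cone of monotone sequences has statistical dimension of order $\log n$, which swamps $\log(1/\alpha)$ at a fixed level. We instead learn the score from the mass of windows of width $2t$.

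For $t\ge0$, $y\in\mathbb R$ and $\lambda\in[0,1]$, define

$$D_t(y)\doteq\mathbb P(y\le Y_1\le y+2t),\qquad G_t(y)\doteq\mathbb P(Y_1\ge y)+\mathbb P(Y_1>y+2t),$$

$$F_t(\lambda,y)\doteq D_t(y)-\lambda G_t(y)=(1-\lambda)\mathbb P(Y_1\ge y)-(1+\lambda)\mathbb P(Y_1>y+2t),$$

and $\Psi_t(\lambda)\doteq\sup_yF_t(\lambda,y)\ge0$. Let $\widehat F_t$ and $\widehat\Psi_t$ be the same quantities for the empirical law of a pilot sample. The empirical supremum is attained at a pilot point.

**Algorithm 2: Confidence interval with a learned score**

*Inputs:* $n\ge3$ observations, a rational level $\alpha$, and parameters $\varepsilon\in(0,1/100]$ and $K>0$.

1. Put $V=\log(1/\varepsilon)$, $\kappa=K/n$ and $h=\lceil\varepsilon n\rceil$. Split the data into $\mathcal D_1,\mathcal D_2,\mathcal D_3$, of sizes $h$, $h$ and $N=n-2h$.
2. From $\mathcal D_1$, compute $\widehat I(t)\doteq\int_0^V\widehat\Psi_t(\tanh v)\,dv$ and $\hat t\doteq\min\{t\ge0:\widehat I(t)\ge\kappa\}$. If there is no such $t$, set $\psi=\operatorname{sign}$ and go to step 6.
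3. For $v\in(0,V)$, let $y_v$ be the smallest point of $\mathcal D_1$ that maximizes $\widehat F_{\hat t}(\tanh v,\cdot)$.
4. Put
$$g(y)\doteq\int_0^V\big[\mathbb I(y\ge y_v)+\mathbb I(y>y_v+2\hat t)\big]dv,\qquad M(\theta)\doteq\sum_{Y\in\mathcal D_2}\big[g(Y)-g(2\theta-Y)\big],$$
and $\hat\mu\doteq\sup\{\theta\le\max\mathcal D_2:M(\theta)\ge0\}$.
5. Put $x_v\doteq|y_v+\hat t-\hat\mu|$ and $\psi(z)\doteq\operatorname{sign}(z)\int_0^V\mathbb I(|z|>x_v)\,dv$.
6. Return the set $\Theta_n$ of all $\theta$ accepted by Algorithm 1, run on $\mathcal D_3$ with the score $\psi$.

The function $\widehat I$ is a nondecreasing right-continuous step function, so the minimum in step 2 is well defined. The function $M$ is nonincreasing, nonnegative at $\min\mathcal D_2$ and nonpositive at $\max\mathcal D_2$. Hence $\hat\mu$ is finite, $M\ge0$ to its left, and $M\le0$ to its right.

**Corollary 4.1.** *The set $\Theta_n$ is an interval, possibly empty. If the observations are independent and A2 holds, then $\mathbb P(\mu\in\Theta_n)=1-\alpha$. Its endpoints $\sup\{\theta:\mathcal R(\theta)>m-r\}$ and $\inf\{\theta:\mathcal R(\theta)\le r\}$ are order-valid.*

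*Proof.* Condition on $\mathcal D_1$ and $\mathcal D_2$, and apply Theorem 3.1. For the last claim, couple $\mathcal D_3$ monotonically with a symmetric sample. □

**Theorem 4.2.** *Assume A1 and A2, and let $K\ge\log(2/\alpha)/(1-40\varepsilon)$. Then, with probability at least $1-C\exp(-c\,\varepsilon^4K)$,*

$$\Theta_n\subseteq[\mu-w,\ \mu+w],\qquad w=\omega\Big(\frac{(1+20\varepsilon)K}{n}\Big).\tag{3}$$

The proof uses two lemmas. The first splits the problem in (1) into levels. Let $I(t)\doteq\int_0^\infty\Psi_t(\tanh v)\,dv$.

**Lemma 4.3.** *Assume A2. For every $t\ge0$ we have $J(t)\le I(t)\le\log2$, and*

$$\int_0^V\Psi_t(\tanh v)\,dv\ge(1-\varepsilon)I(t),\qquad\int_0^V\Psi_t\big(\tfrac12\tanh v\big)\,dv\le3V I(t).\tag{4}$$

*Proof.* For every $a$,

$$\varphi(a)=\int_0^\infty\big[(1-\tanh v)\mathbb I(a>v)-(1+\tanh v)\mathbb I(a<-v)\big]dv .$$

Put $a=\psi(W+t)$. The set $\{\psi>v\}$ is empty or a half-line with some endpoint $x\ge0$, and $\{\psi<-v\}$ is its mirror image. In the first case the integrand is zero. In the second, by symmetry, its expectation is at most $F_t(\tanh v,\mu+x-t)$. Thus $J\le I$. Since $\Psi_t(\lambda)\le1-\lambda$, we also have $I\le\log2$.

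The function $\Psi_t$ is convex and vanishes at $1$, so $\Psi_t(\lambda)/(1-\lambda)$ is nonincreasing. The share of $I(t)$ coming from $v>V$ is therefore at most

$$\frac{\int_V^\infty(1-\tanh v)\,dv}{\int_0^\infty(1-\tanh v)\,dv}=\frac{\log(1+\varepsilon^2)}{\log2}\le\varepsilon .$$

By concavity of $\tanh$ on $[0,\infty)$,

$$\tanh v\ge\frac{3v}{4V}\qquad(0\le v\le V).\tag{5}$$

Hence $\frac12\tanh v\ge\tanh(v/(3V))$. As $\Psi_t$ is nonincreasing, a change of variables gives the last claim. □

The second lemma explains why no $\log n$ appears. Its additive error grows only like $\log(1/\lambda)$, which is integrable at zero.

**Lemma 4.4.** *Assume A1, and let $\gamma,\delta\in(0,1)$. With probability at least $1-\delta$, for all $t\ge0$, $y\in\mathbb R$ and $\lambda\in(0,1]$,*

$$\big|\widehat F_t(\lambda,y)-F_t(\lambda,y)\big|\le\gamma\big(D_t(y)+\lambda G_t(y)\big)+\rho(\lambda),\qquad\rho(\lambda)\doteq\frac{C}{\gamma h}\log\frac{2}{\gamma\lambda\delta}.\tag{6}$$

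*Proof.* Write the pilot points as a nonincreasing function of independent uniform variables on $(0,1)$. An interval $T\subseteq[y,\infty)$ then corresponds to a subinterval of $(0,1)$. Its length is $p=\mathbb P(Y_1\in T)$ and its right endpoint is at most $G\doteq G_t(y)$. Let $\hat p$ be its empirical mass.

For a fixed interval, Chernoff's bound and the Bernoulli inequality $\mathrm{KL}(p'\|p)\ge(\sqrt{p'}-\sqrt p)^2$ give

$$\mathbb P\big(|\sqrt{\hat p}-\sqrt p|>\sqrt{x/h}\big)\le2e^{-x}.$$

Apply this to all grid intervals $(i/h,j/h)$, $0\le i<j\le h$, with $x=\log(4j^3/\delta)$. The total failure probability is at most $\sum_j\delta/(2j^2)\le\delta$.

The interval corresponding to $T$ lies between two grid intervals (the inner one possibly empty) with $j\le1+hG$. Their lengths differ from $p$ by at most $2/h$. So, with $x=\log(4(1+hG)^3/\delta)$,

$$|\sqrt{\hat p}-\sqrt p|\le\sqrt{2/h}+\sqrt{x/h}\le\sqrt{5x/h},\qquad\text{and hence}\qquad|\hat p-p|\le\frac\gamma2p+\frac{15x}{\gamma h}.$$

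Using this for the three intervals in the definitions of $D_t$ and $G_t$, we get

$$|\widehat F_t-F_t|\le\frac\gamma2(D_t+\lambda G)+\frac{45\log(4/\delta)+135\log(1+hG)}{\gamma h}.$$

Finally, $\log(1+hG)\le\beta hG+\log(1/\beta)$ for $\beta\in(0,1]$. Take $\beta=\gamma^2\lambda/270$. □

*Proof of Theorem 4.2.* We may assume that $\varepsilon^4K$ exceeds a large absolute constant and that $w<\infty$. The latter gives $n\ge K$, so $\varepsilon n\ge1$. We treat the three subsamples in turn.

**Step 1: the cut points.** Apply Lemma 4.4 with $\gamma=\varepsilon/V$ and $\delta=\exp(-c\varepsilon^4K)$, and work on its event. Since $\log\coth v$ is integrable on $(0,\infty)$,

$$\int_0^V\rho(\tanh v)\,dv\le\frac{CV^2(V+c\,\varepsilon^4K)}{\varepsilon^2n}\le\varepsilon\kappa .$$

The last inequality holds for small enough $c$, because $\varepsilon V^2$ and $\varepsilon V^3$ are bounded and $\varepsilon^4K$ is large.

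Put $\Delta_t(\lambda)\doteq4\gamma\Psi_t(\lambda/2)+\rho(\lambda)$. The identity $D_t+\lambda G_t=4F_t(\lambda/2,\cdot)-3F_t(\lambda,\cdot)$ turns (6) into

$$(1+3\gamma)F_t-\Delta_t\le\widehat F_t\le(1-3\gamma)F_t+\Delta_t .\tag{7}$$

By (4),

$$\int_0^V\Delta_t(\tanh v)\,dv\le12\varepsilon I(t)+\varepsilon\kappa .\tag{8}$$

The left side of (7) gives $\widehat\Psi_t\ge\Psi_t-\Delta_t$. Therefore

$$\widehat I(t)\ge(1-13\varepsilon)I(t)-\varepsilon\kappa\qquad\text{for all }t\ge0.\tag{9}$$

If $t>w$, then $I(t)\ge J(t)\ge(1+20\varepsilon)\kappa$, and (9) gives $\widehat I(t)\ge\kappa$. So $\hat t$ exists and $\hat t\le w$.

From now on we drop the subscript $\hat t$ and put $H\doteq\widehat I(\hat t)\ge\kappa$. By (9), $I(\hat t)\le5H/4$, so the integral in (8) is at most $16\varepsilon H$. The right side of (7) gives $F(\lambda,y_v)\ge\widehat\Psi(\lambda)-2\Delta(\lambda)$ at $\lambda=\tanh v$. Thus

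$$\int_0^VF(\tanh v,y_v)\,dv\ge(1-32\varepsilon)H\ge0.\tag{10}$$

Next, $\lambda G(y)=2F(\lambda/2,y)-2F(\lambda,y)$. By (4) and (10), $\int_0^V\tanh v\,G(y_v)\,dv\le6VI(\hat t)$. With (5) this yields

$$\int_0^Vv\,G(y_v)\,dv\le10V^2H.\tag{11}$$

We will also use that every measurable $B\subseteq(0,V)$, of Lebesgue measure $|B|$, satisfies

$$|B|^2\le2\int_Bv\,dv,\qquad\log\cosh|B|\le\int_B\tanh v\,dv.\tag{12}$$

Both hold because the integrands increase, with equality for $B=(0,|B|)$.

**Step 2: the center.** Condition on $\mathcal D_1$. Let $\hat e\doteq\hat\mu-\mu$ and

$$\Gamma(e)\doteq\mathbb Eg(Y+e)-\mathbb Eg(Y)=\int_0^V\big[G(y_v-e)-G(y_v)\big]dv,$$

where $Y$ is a fresh observation. The function $\Gamma$ is nondecreasing and $\Gamma(0)=0$. We show that $|\Gamma(\hat e)|\le\varepsilon H$ with high probability. Write

$$M(\mu+e)=\sum_{Y\in\mathcal D_2}\big[g(Y)-g(2\mu-Y)\big]-\sum_{Y\in\mathcal D_2}\big[g(2\mu-Y+2e)-g(2\mu-Y)\big].$$

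By (12) and (11), $\mathbb Eg(Y)^2\le4\int_0^VvG(y_v)\,dv\le40V^2H$. So the terms of the first sum have mean zero, variance at most $80V^2H$, and absolute value at most $2V$.

Fix $e>0$ with $\Gamma(2e)>\varepsilon H$. The terms of the second sum lie in $[0,2V]$ and have mean $\Gamma(2e)$. Compare both sums with $h\varepsilon H/2$. The inequalities of Bernstein and Chernoff give

$$\mathbb P\big(M(\mu+e)\ge0\big)\le2\exp(-ch\varepsilon^2H/V^2)\le2\exp(-c\varepsilon^4K),$$

since $hH\ge\varepsilon K$ and $\varepsilon V^2\le1$.

Let $e_+\doteq\inf\{e>0:\Gamma(2e)>\varepsilon H\}$. The event $\hat e>e$ implies $M(\mu+e)\ge0$. Letting $e\downarrow e_+$, we get $\mathbb P(\hat e>e_+)\le2\exp(-c\varepsilon^4K)$, which is trivial if $e_+=\infty$. If $0<\hat e\le e_+$, then $\hat e/2<e_+$, and so $0\le\Gamma(\hat e)\le\varepsilon H$. Negative $\hat e$ is handled in the same way. Hence, outside probability $4\exp(-c\varepsilon^4K)$,

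$$\int_0^V\big|G(y_v-\hat e)-G(y_v)\big|\,dv=|\Gamma(\hat e)|\le\varepsilon H.\tag{13}$$

**Step 3: the test.** Condition on both pilots, and suppose that (10), (11) and (13) hold. Let $Z$ have law $P_{\hat t}$, and let $A$ be the right limit of $\psi$ at $Z$:

$$A=\int_0^V\big[\mathbb I(Z\ge x_v)-\mathbb I(Z<-x_v)\big]dv .$$

For $x=y+\hat t-\mu$, symmetry gives

$$\mathbb P(Z\ge x)-\mathbb P(Z<-x)=\mathbb P(|W-x|\le\hat t)=D(y),\qquad\mathbb P(Z\ge x)+\mathbb P(Z<-x)=G(y).$$

Replacing $x$ by $|x|$ leaves the first quantity unchanged and does not increase the second. We use this with $y=y_v-\hat e$, for which $|x|=x_v$.

For a given $Z$, only one of the two indicators in $A$ can be nonzero. Apply (12) to the set of $v$ where it is. The two probabilities in $F$ move in the same direction under a shift of $y$, so $|F(\lambda,y-\hat e)-F(\lambda,y)|\le2|G(y-\hat e)-G(y)|$. Therefore

$$\mathbb E\varphi(A)\ge\int_0^VF(\tanh v,y_v-\hat e)\,dv\ge(1-34\varepsilon)H,$$

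$$\mathbb EA^2\le2\int_0^Vv\,G(y_v-\hat e)\,dv\le21V^2H .$$

Let $A_i$ be the right limit of $\psi$ at $Y_i-\mu+\hat t$, for $Y_i\in\mathcal D_3$. These are independent copies of $A$, and $|\varphi(A_i)|\le2|A_i|\le2V$. Also $N\ge(1-4\varepsilon)n$. By Bernstein's inequality, outside probability $\exp(-c\varepsilon^4K)$,

$$\sum_i\varphi(A_i)\ge(1-35\varepsilon)NH\ge(1-39\varepsilon)K\ge\log(2/\alpha)+\varepsilon K .$$

For every $\theta<\mu-\hat t$ we have $\psi(Y_i-\theta)\ge A_i$. So (2) bounds the conditional probability of $\{\mathcal R(\theta)\le m-r\}$ by $e^{-\varepsilon K}$. These events increase with $\theta$, so the same bound holds for their union over $\theta<\mu-\hat t$.

Since $\psi$ is odd and $\mathcal D_3$ is symmetric about $\mu$, the candidates $\theta>\mu+\hat t$ are excluded in the same way. As $\hat t\le w$, adding the failure probabilities proves (3). □

## 5 Optimality

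We now show that $\omega$ cannot be improved. The first step turns the best score into a least favorable law.

**Lemma 5.1.** *Assume A2, and let $t>0$. There are an odd nondecreasing $b:\mathbb R\to[-1,1]$ and a probability law $Q$ such that*

$$\int\log(1+b)\,dP_t=J(t),\qquad dQ\ge\frac{dP_t}{1+b},\qquad Q\preceq\check Q .$$

*If $W$ has a log-concave density, we may take $Q=\check Q$.*

*Proof.* With $b=\tanh\psi$, the value $J(t)$ is the supremum of $\int\log(1+b)\,dP_t$ over the convex set $\mathcal B$ of odd nondecreasing functions into $[-1,1]$. The integrand is at most $\log2$, so Helly's selection theorem and Fatou's lemma give a maximizer $b$. As $J(t)\ge0$, we have $b>-1$ almost surely.

Put $dQ_0\doteq dP_t/(1+b)$. Compare $b$ with $(1-u)b+ub'$ for $b'\in\mathcal B$, divide by $u$, and let $u\downarrow0$. Fatou's lemma gives

$$\int(1+b')\,dQ_0\le1 .$$

Taking $b'=0$ shows that $q\doteq1-Q_0(\mathbb R)\ge0$. Taking $b'(z)=\operatorname{sign}(z)\mathbb I(|z|>x)$ gives, for $x\ge0$,

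$$Q_0(x,\infty)-Q_0(-\infty,-x)\le\min\{q,\ Q_0(x,\infty)\}.$$

Let $\nu$ be the measure of mass $q$ on $(-\infty,0]$ for which $\nu(-\infty,-x)$ equals the right side. Then $Q\doteq Q_0+\nu$ is a probability law, and $Q(x,\infty)\le Q(-\infty,-x)$ for $x\ge0$. Taking limits and complements extends this to all real $x$, which means $Q\preceq\check Q$.

In the log-concave case, use $Q=(P_t+P_{-t})/2$ and the score from Proposition 2.2(iii). □

Call a procedure based on $n$ observations a *competitor* if it is an order-valid interval at level $\alpha$. If the true law has a log-concave density, we also admit every valid confidence set, and its length means its diameter. A competitor may be designed for the true law.

**Theorem 5.2.** *Assume A1 and A2, and put $L\doteq\log(1/\alpha)$. For every competitor and every $\varepsilon\in(0,1)$,*

$$\mathbb P\Big(\mathrm{length}\ge2\,\omega\big((1-\varepsilon)L/n\big)\Big)\ge1-2\alpha^{\varepsilon^2/10}.\tag{14}$$

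*If $\alpha\le1/20$, the length is at least $2\omega(L/(50n))$ with probability greater than $1/2$.*

*Proof.* Fix $t>0$, and take $b$ and $Q$ from Lemma 5.1. Put $\theta=\mu-t$, so that $Y_i-\theta$ has law $P_t$. Let $\mathcal E$ be the event $\{\underline\theta>\theta\}$. For a valid set in the log-concave case, let it be the event that $\theta$ is excluded.

If the $Y_i-\theta$ had law $Q$, then $\mathcal E$ would have probability at most $\alpha$. Indeed, $Q\preceq(Q+\check Q)/2$, which is symmetric, and the two laws coincide in the log-concave case. With $\xi_i\doteq\log(1+b(Y_i-\theta))$ and $\Lambda\doteq\sum_i\xi_i$, it follows that

$$\mathbb E\big[\mathbb I(\mathcal E)e^{-\Lambda}\big]\le\alpha,\qquad\mathbb Ee^{-\xi_1}\le1,\qquad\mathbb E\xi_1=J(t).$$

For $x\le\log2$ and $u\in(0,1]$,

$$e^{ux}-1-ux\le2u^2(e^{-x}-1+x).$$

This holds because $(e^x-1-x)/x^2$ increases, and the ratio of its values at $\log2$ and $-\log2$ is less than $2$. Hence $\log\mathbb Ee^{u\xi_1}\le(u+2u^2)J(t)$. By Hölder's inequality,

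$$\mathbb P(\mathcal E)\le\alpha^{\frac u{1+u}}\big(\mathbb Ee^{u\Lambda}\big)^{\frac1{1+u}}\le\exp\Big(\frac{u}{1+u}\big[(1+2u)nJ(t)-L\big]\Big).$$

If $nJ(t)\le(1-\varepsilon)L$, then $u=\varepsilon/4$ gives $\mathbb P(\mathcal E)\le\alpha^{\varepsilon^2/10}$. If $nJ(t)\le L/50$ and $\alpha\le1/20$, then $u=1$ gives $\mathbb P(\mathcal E)\le\alpha^{0.47}<1/4$.

By reflection, the same bounds hold at $\mu+t$. Outside the two events the length is at least $2t$. Let $t$ increase to the stated value of $\omega$. If that value is zero, there is nothing to prove. □

Combining the two bounds gives the main result.

**Theorem 5.3.** *Assume A1 and A2. Let $\alpha$ be rational, and consider any competitor based on $n\ge2$ observations.*

*(a) For every $\eta\in(0,1/2)$ there is $\alpha_0>0$, depending only on $\eta$, with the following property. Let $\alpha\le\alpha_0$, and run Algorithm 2 on $\lceil(1+\eta)n\rceil$ observations with $\varepsilon=\eta/200$ and $K=\log(2/\alpha)/(1-40\varepsilon)$. With probability at least $1-2\eta$, its interval is no longer than the competitor's.*

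*(b) There are absolute constants $C_1,C_2$ with the following property. Let $\alpha\le1/20$, and run Algorithm 2 on $C_2n$ observations with $\varepsilon=1/100$ and $K=C_1\log(1/\alpha)$. With probability at least $1-\alpha$, its length is at most the median length of the competitor.*

*Proof.* For (a), put $w^*\doteq\omega((1-\varepsilon)L/n)$. We have

$$\frac{1+20\varepsilon}{(1-40\varepsilon)(1-\varepsilon)}<1+\eta,$$

and $\log(2/\alpha)/L\to1$ as $\alpha\to0$. So for small $\alpha$, the radius in (3) is at most $w^*$. By (14), the competitor's length is at least $2w^*$. Both failure probabilities depend only on $\eta$ and $\alpha$, and both tend to zero with $\alpha$.

For (b), choose $C_1$ so that Theorem 4.2 applies with failure probability at most $\alpha$. Then take an integer $C_2\ge60C_1$ and use the second part of Theorem 5.2. □

## 6 Point Estimation

The modulus $\omega$ also governs point estimators, which have no coverage requirement to meet.

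**Theorem 6.1.** *For every $n\ge3$ there is an estimator $\hat\theta$ such that, under A1 and A2, for all $\delta\in(0,1/2]$,*

$$\mathbb P\Big(|\hat\theta-\mu|>\omega\big(C\log(1/\delta)/n\big)\Big)\le\delta .$$

*Proof.* We use the intersection device of Devroye et al. (2016). For $1\le j\le n$, let $\Theta^{(j)}$ be the closure of the output of Algorithm 2 with $\alpha=2^{-j}$, $\varepsilon=1/100$ and $K=C_3j$. Choose $C_3$ so that Theorem 4.2 applies with failure probability at most $2^{-j}$.

Take the smallest $j$ for which $\bigcap_{i\ge j}\Theta^{(i)}$ is nonempty, and let $\hat\theta$ be the point of this intersection nearest to $Y_1$. If there is no such $j$, put $\hat\theta=Y_1$.

Given $\delta$, let $j=\lceil\log_2(3/\delta)\rceil$. If $j>n$, the claimed bound is infinite for large $C$. Otherwise, with probability at least $1-3\cdot2^{-j}$, all $\Theta^{(i)}$ with $i\ge j$ contain $\mu$, and $\Theta^{(j)}$ satisfies (3). On this event $\hat\theta\in\Theta^{(j)}$. □

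**Theorem 6.2.** *Assume A1 and A2. Let $\tilde\theta$ be translation equivariant and nondecreasing in each observation. It may be designed for the law of $W$. If $e^{-2n}/4\le\delta<1/4$ and $\mathbb P(|\tilde\theta-\mu|>d)\le\delta$, then*

$$d\ge\omega\Big(\frac{\log(1/(4\delta))}{8n}\Big).$$

*If $W$ has a log-concave density, monotonicity is not needed.*

*Proof.* Fix $t>d$, take $Q$ from Lemma 5.1, and put $f\doteq dP_t/dQ\le1+b$. Then $\mathrm{KL}(P_t\|Q)\le J(t)$.

Let $\Pi$ be a coupling of $X\sim Q$ and $X'\sim\check Q$ with $X\le X'$. In the log-concave case take $X=X'$. Define $d\Pi_+\doteq f(X)\,d\Pi$ and $d\Pi_-\doteq f(-X')\,d\Pi$. Then $X\sim P_t$ under $\Pi_+$, and $X'\sim P_{-t}$ under $\Pi_-$.

Let $d_H^2$ denote one minus the Hellinger affinity. We have $d_H^2(\Pi_\pm,\Pi)=d_H^2(P_t,Q)\le J(t)/2$. By the triangle inequality, $d_H^2(\Pi_+,\Pi_-)\le2J(t)$.

By equivariance, the event $\{\tilde\theta(X_1,\dots,X_n)>0\}$ has probability at least $1-\delta$ under $\Pi_+^n$. It implies $\tilde\theta(X_1',\dots,X_n')>0$, so its probability under $\Pi_-^n$ is at most $\delta$. The affinity of the two product laws is thus at most $2\sqrt\delta$. If $J(t)\le1/4$, this gives

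$$e^{-4nJ(t)}\le(1-2J(t))^n\le2\sqrt\delta,$$

that is, $J(t)\ge\log(1/(4\delta))/(8n)$. If $J(t)>1/4$, the same bound follows from the range of $\delta$. Let $t\downarrow d$. □

For $e^{-2n}/4\le\delta\le1/16$, the estimator $\hat\theta$ with $Cn$ observations is therefore as accurate, at confidence $1-\delta$, as any monotone equivariant estimator with $n$ observations. This holds at every symmetric law. The comparison class includes the mean, the median, trimmed means, the midrange, the Hodges–Lehmann estimator, M-estimators with a fixed convex loss, and the median-of-means with any number of blocks.

## 7 Conclusions

Among order-valid intervals, and at log-concave laws among all valid confidence sets, the best half-length at a given symmetric law is $\omega(\log(1/\alpha)/n)$, up to a factor in the sample size. That factor is an absolute constant for $\alpha\le1/20$. It tends to one as $\alpha\to0$, uniformly over laws and sample sizes. One exact interval attains this length without knowing the law.

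We have not optimized the constants, and the threshold $\alpha_0$ given by the proof is far below conventional levels. The sharp factor at a fixed level remains open, as do length guarantees for regression and for observations that are not identically distributed.
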